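# The Base Linear Scaled Graph Test Is Exact for SISO Sign-Reversing Reset Controllers with a Given Nyquist Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability of a reset control loop can be certified by separating the scaled graph of its base linear controller from the inverse scaled graph of the plant. In this paper, we prove a converse for single-input single-output loops with a strictly proper rational plant and a stable, nonconstant base controller $K$. Suppose the plant's graph meets the interior of the patched graph of $K$. Then there is a controller with the same Nyquist curve as $K$, arbitrarily close to $K$ on any prescribed band, for which a periodic sequence of resets $x^+=-x$ makes the loop exponentially unstable. If the base linear loop is stable, the worst-case $\mathcal L_2$-gain over such controllers and reset sequences is exactly the reciprocal of the distance between the graphs. The controller order and the reset rate are not bounded in advance. An example shows that the converse fails for resets to zero.

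## I. Introduction

Resetting the state of a linear time-invariant (LTI) controller can give transients that no LTI controller attains [1], but it can also destroy stability. Frequency-domain stability conditions have therefore been sought for a long time. The $H_\beta$-condition [2] and the circle criterion of [3] use the structure of the reset law. Another approach, initiated for passivity in [4], asks which properties a reset system inherits from its base linear system (BLS), whatever the reset instants.

De Groot, Heemels and van den Eijnden [5] developed this approach with scaled graphs (SGs) [6], [7]. For reset maps that include $R=\alpha I$, $\alpha\in[-1,1]$, they showed that the SG of the reset system lies in the "patched" SG of its BLS. This gives a stability test and a gain bound that involve only LTI systems. The test is sufficient, and it appears wasteful. It ignores the frequency at which each point of a Nyquist curve is visited, and it replaces both Nyquist curves by their hyperbolic convex hulls. Loop shaping does neither. It is thus important to know whether these losses come from the method or from resetting itself.

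Existing converse theorems do not settle this question. Quadratic constraints are lossless against classes of general time-varying or nonlinear dynamic operators [8]–[11]. Necessary SG conditions are known for matrices with an SG bound [12] and for certain cyclic LTI networks [13]. None of these results produces a reset system as the destabilizing element. The distinction matters: for another small class, the time-varying gains, the circle criterion is not necessary [14].

In this paper we answer the question for single-input single-output (SISO) loops with a strictly proper LTI plant and a stable, nonconstant base controller. We make three contributions. First, we show that overlapping SGs lead to actual instability. The destabilizing system has $R=-I$, a trigger that permits resets at any time after a short dwell time, and a BLS with the prescribed Nyquist curve. Its frequency response differs appreciably from the nominal one only beyond any chosen band. Second, we show that the SG distance gives the exact worst-case gain over this class when the base loop is stable. Third, we give an example in which the test fails, although every stable LTI controller with the given Nyquist curve stabilizes the loop, with or without resets to zero.

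The idea of destabilizing a loop by mixing several frequencies comes from [8], [9], where a general time-varying operator does the mixing. The main difficulty here is to achieve it with one sign sequence and one scalar transfer function.

## II. Background and preliminaries

We write $\mathbb C_+$ for the open right half-plane, $\operatorname{conv}$ for the convex hull, and $\operatorname{dist}$ for the Euclidean distance between sets. Transfer functions are scalar and real rational. They are *stable* if they are proper and have no poles in the closed right half-plane.

### A. Systems and stability

Let $\mathcal L_2$ be the space of square-integrable signals on $[0,\infty)$, and let $P_T$ denote truncation to $[0,T]$. We study the interconnection

$$y_1=Gu_1,\qquad y_2\in\mathcal R(y_1),\qquad u_1=w-y_2, \tag{1}$$

where $\mathcal R$ is a reset system. The possibly multi-valued map from $w$ to $y_1$, with zero initial state, is denoted by $\Sigma$. Its gain $\|\Sigma\|\in[0,\infty]$ is the supremum of $\|y_1\|/\|w\|$ over all $0\ne w\in\mathcal L_2$ and all corresponding solutions.

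**Standing assumption.** The plant $G\neq0$ is strictly proper, possibly unstable, and has a minimal realization $(A_p,B_p,C_p)$. The nominal base controller $K$ is stable and nonconstant.

The *base loop* is stable if $G/(1+GK)$ is stable.

### B. Scaled graphs

For $u,y\in\mathcal L_2$ with $u\ne0$, let $z(u,y)$ be the point of the closed upper half-plane with modulus $\|y\|/\|u\|$ and real part $\langle u,y\rangle/\|u\|^2$. The soft SG of a system consists of these points and their conjugates, over all input-output pairs in $\mathcal L_2$. The inverse graph $\mathrm{SG}^\dagger$ exchanges input and output. Put

$$\ell(z)=(\operatorname{Re}z,|z|^2),\qquad \operatorname{hco}(\mathcal E)=\ell^{-1}\big(\operatorname{conv}\ell(\mathcal E)\big).$$

The set $\ell(\mathbb C)$ is the closed region above a parabola, and $\operatorname{hco}$ is the hyperbolic convex hull. With $Q=-1/G$, define

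$$\mathcal N(K)=\{K(j\omega)\mid\omega\in\mathbb R\cup\{\infty\}\},\qquad \mathcal V=K(\mathbb C_+),\qquad \mathcal Q=\{Q(j\omega)\mid \omega\in\mathbb R,\ G(j\omega)\ne0\}.$$

The closed soft SG of a SISO LTI system is the closed hyperbolic convex hull of its Nyquist curve; see [6], [15], and [16, Sec. II] for unstable systems. The closures in $\mathbb C$ of $\mathrm{SG}(K)$ and $\mathrm{SG}^\dagger(-G)$ are therefore

$$\mathcal K_0=\operatorname{hco}(\mathcal N(K)),\qquad \mathcal G=\ell^{-1}\big(\overline{\operatorname{conv}}\,\ell(\mathcal Q)\big).$$

Following [5], let $\mathcal K=\operatorname{patch}(\mathcal K_0)$ be the union of $\mathcal K_0$ and the bounded components of its complement. The SG margin is

$$r=\operatorname{dist}(\mathcal G,\mathcal K). \tag{2}$$

We record two elementary facts.

1. The set $\mathcal V$ is open and bounded, its closure contains $\mathcal N(K)$, and its boundary lies in $\mathcal N(K)$. Hence $\mathcal V\subseteq\operatorname{int}\mathcal K$.
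2. Let $\mathcal D$ be a closed disk with real center, or a closed half-plane with vertical boundary. If $\mathcal D\supseteq\mathcal N(K)$, then $\mathcal D\supseteq\mathcal K$. Indeed, $\mathcal D$ is the preimage under $\ell$ of a half-plane, and its complement is connected and unbounded.

## III. SGs and reset systems

### A. Reset systems

We use the time-regularized model of [5]:

$$\mathcal R:\ \begin{cases}\dot x=Ax+Bu,\quad \dot\tau=1,& q^\top Mq\ge0\ \text{ or }\ \tau\le\delta,\\ x^+=Rx,\quad \tau^+=0,& q^\top Mq\le0\ \text{ and }\ \tau\ge\delta,\\ y=Cx+Du,\end{cases}\tag{3}$$

with $q=(x,u)$ and $\delta>0$. Its BLS is $(A,B,C,D)$.

We call (3) a *sign-reset system* if $R=-I$ and $M=0$. Every sequence of reset instants that respects the dwell time $\delta$ then defines a solution. Let $\sigma(t)\in\{-1,1\}$ change sign at these instants. Then $\sigma x$ is continuous and obeys the base dynamics with input $\sigma u$. So if the BLS has transfer function $K_*$,

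$$y=\sigma K_*(\sigma u). \tag{4}$$

### B. Controllers with a given Nyquist curve

**Definition 1.** Let $\varepsilon>0$. A stable transfer function $K_*$ is an *$\varepsilon$-twin* of $K$ if

$$\mathcal N(K_*)=\mathcal N(K)\quad\text{and}\quad |K_*(j\omega)-K(j\omega)|\le\varepsilon(1+|\omega|)\ \text{ for all }\omega\in\mathbb R.$$

Twins have the same closed SG. Without resets, they also give nearly the same closed loop. Indeed, if $\Sigma_0=G/(1+GK)$ is stable, then $\|\Sigma_0(K_*-K)\|_\infty=O(\varepsilon)$, since $\Sigma_0$ is strictly proper. For small $\varepsilon$, the function $G/(1+GK_*)$ is thus stable and within $O(\varepsilon)$ of $\Sigma_0$ in the $\mathcal H_\infty$-norm.

We compare two classes of reset systems.

- $\mathfrak A$ consists of all systems (3) with $A$ Hurwitz, $(A,B)$ controllable, $R=\alpha I$ for some $\alpha\in[-1,1]$, arbitrary $M$ and $\delta$, and a BLS whose SG lies in $\mathcal K$.
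- $\mathfrak B_\varepsilon$ consists of all sign-reset systems, with arbitrary $\delta>0$, whose BLS is a minimal realization of an $\varepsilon$-twin of $K$.

Then $\mathfrak B_\varepsilon\subset\mathfrak A$, and all these systems are admissible in the sense of [5], by [5, Corollary 1].

### C. Instability caused by overlapping SGs

We now state our first main result.

**Theorem 1.** *Under the standing assumption, suppose that*

$$\operatorname{hco}(\mathcal Q)\cap\operatorname{hco}(\mathcal V)\ne\emptyset. \tag{5}$$

*This holds in particular if $\mathcal G\cap\operatorname{int}\mathcal K\neq\emptyset$. Then, for every $\varepsilon>0$, there are $\mathcal R\in\mathfrak B_\varepsilon$ and a periodic sequence of reset instants for which:*

*i) the loop (1) with $w=0$ has an exponentially growing solution;*

*ii) some $w\in\mathcal L_2$ gives $y_1\notin\mathcal L_2$ from zero initial state.*

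The proof is given in the Appendix. The "in particular" clause is part i) of the next lemma.

**Lemma 1.** *i) If $\mathcal G\cap\operatorname{int}\mathcal K\ne\emptyset$, then (5) holds. ii) If $r'>r$, then (5) holds with $\mathcal Q$ replaced by $\mathcal Q_{r'}=\{z\mid\operatorname{dist}(z,\mathcal Q)<r'\}$.*

*Proof.* Let $\mathcal E=\mathcal Q$ in i) and $\mathcal E=\mathcal Q_{r'}$ in ii). Suppose that $\operatorname{conv}\ell(\mathcal E)$ and $\operatorname{conv}\ell(\mathcal V)$ are disjoint. Then some nonconstant function $f(z)=\beta_0+\beta_1\operatorname{Re}z+\beta_2|z|^2$ is nonnegative on $\mathcal E$ and nonpositive on $\mathcal V$. Since $\mathcal E$ is unbounded, $\beta_2\ge0$. So $\mathcal D=\{f\le0\}$ is a disk or a half-plane, with interior $\{f<0\}$. It contains $\mathcal N(K)$, and hence $\mathcal K$.

In i), $f\ge0$ on $\mathcal G$, so $\mathcal G$ misses $\operatorname{int}\mathcal K$, a contradiction. In ii), $\mathcal Q$ lies in $\{z\mid\operatorname{dist}(z,\mathcal D)\ge r'\}$. This set is the preimage under $\ell$ of a closed half-plane, so it contains $\mathcal G$. Thus $r\ge r'$, again a contradiction. $\square$

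Condition (5) does not require $\mathcal Q$ to meet $\mathcal V$ or $\mathcal N(K)$. Sign resets therefore realize the hyperbolic convex hull on the plant side and on the controller side at once.

## IV. Stability analysis and design

### A. The exact worst-case gain

**Theorem 2.** *Under the standing assumption, suppose that the base loop is stable. Then, for every $\varepsilon>0$,*

$$\sup_{\mathcal R\in\mathfrak B_\varepsilon}\|\Sigma\|=\sup_{\mathcal R\in\mathfrak A}\|\Sigma\|=\frac1r, \tag{6}$$

*where $1/0=\infty$. Periodic reset sequences suffice to approach the supremum.*

The upper bound is essentially the test of [5, Theorem 3], with its gain homotopy replaced by stability of the base loop. Related treatments of unstable plants and of the chord property appear in [7], [16], [17]. We include a proof for completeness.

*Proof.* **Lower bound.** Let $r'>r$. By Lemma 1 and Carathéodory's theorem, there are points $e_i=Q(j\omega_i)-d_i$, $i=1,2,3$, with $|d_i|<r'$, such that $\operatorname{hco}\{e_1,e_2,e_3\}$ meets $\operatorname{hco}(\mathcal V)$. We may take the $\omega_i$ positive and distinct: conjugate $e_i$ if needed, and move $\omega_i$ slightly with $e_i$ fixed.

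There is a stable $W$ with $W(j\omega_i)=d_i$ and $\|W\|_\infty\le r'$. For instance, take

$$W(s)=\sum_{i=1}^3\Big(\frac{\mu c_i}{s-j\omega_i+\mu}+\frac{\mu\bar c_i}{s+j\omega_i+\mu}\Big).$$

As $\mu\downarrow0$, the interpolation equations for the $c_i$ tend to $c_i=d_i$, and $\|W\|_\infty\to\max_i|d_i|$.

The plant $G_W=G/(1+WG)$ is strictly proper, and $-1/G_W=Q-W$ takes the values $e_i$ at $j\omega_i$. Theorem 1, applied to $G_W$, gives $\mathcal R\in\mathfrak B_\varepsilon$, a periodic reset sequence, and $w'\in\mathcal L_2$ with response $y_1\notin\mathcal L_2$. This $y_1$ is also the response of the original loop to $w=w'-Wy_1$. For a fixed reset sequence the loop is causal, so if $\|\Sigma\|$ is finite,

$$\|P_Ty_1\|\le\|\Sigma\|\big(\|w'\|+r'\|P_Ty_1\|\big)\quad\text{for all }T.$$

Letting $T\to\infty$ gives $\|\Sigma\|\ge1/r'$. Now let $r'\downarrow r$.

**Upper bound.** Assume $r>0$. We first note a separation property. A closed, convex, unbounded set $\mathcal X\subseteq\ell(\mathbb C)$ contains the upward vertical ray from each of its points. If it misses the compact convex set $\ell(\mathcal K_0)$, a line separates the two strictly. After a slight tilt, this line is nonvertical and $\mathcal X$ lies above it. Hence there are $c\in\mathbb R$ and $\rho<\rho'$ with

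$$|z-c|\le\rho\ \text{ on }\mathcal K,\qquad |z-c|\ge\rho'\ \text{ on }\ell^{-1}(\mathcal X). \tag{7}$$

Let $\mathcal R\in\mathfrak A$ have base transfer function $K_*$. Whenever the first inequality in (7) holds, $\|K_*-c\|_\infty\le\rho$. The bounded real lemma gives a storage function $x^\top Px$ with $P\succeq0$, which the reset $x^+=\alpha x$ does not increase. As in [5], we obtain

$$\|P_T(y_2-cy_1)\|\le\rho\|P_Ty_1\|. \tag{8}$$

Apply (7) to $\mathcal X=\ell(\mathcal G)$. For $\gamma\in[0,1]$, the Nyquist curve of $(1-\gamma)K+\gamma c$ lies in the disk $|z-c|\le\rho$, which misses $\mathcal Q$. So no closed-loop pole crosses the imaginary axis along this homotopy. Hence $G_c=G/(1+cG)=1/(c-Q)$ is stable, with $\|G_c\|_\infty\le1/\rho'$. From $y_1=G_c(w-(y_2-cy_1))$ and (8), all loop signals lie in $\mathcal L_2$ when $w\in\mathcal L_2$.

Assume $y_1\ne0$, and put $z_1=z(y_1,-u_1)$ and $z_2=z(y_1,y_2)$. By Parseval's identity, $\ell(z_1)$ is an average of points of $\ell(\mathcal Q)$, so $z_1\in\mathcal G$. By (8), $z_2$ lies in every disk with real center that contains $\mathcal K$. Applying (7) to the upward ray from $\ell(z_2)$ shows that this ray must meet $\ell(\mathcal K_0)$. Thus $z_2+jb\in\mathcal K_0$ for some $b\ge0$. Also $z_1+jb\in\mathcal G$, so $|z_1-z_2|\ge r$.

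Finally, split $y_2$ and $-u_1$ into components parallel and orthogonal to $y_1$. The reverse triangle inequality for the orthogonal components gives

$$\|w\|=\|y_2+u_1\|\ge|z_1-z_2|\,\|y_1\|\ge r\|y_1\|.\qquad\square$$

### B. Consequences for design

We make the following remarks.

1. The gains over $\mathfrak B_\varepsilon$ are uniformly bounded *if and only if* the base loop is stable and $r>0$. Stability of the base loop is necessary because $K$ is its own twin, and $M=0$ also permits no resets at all.
2. Consider any test that is valid for $R=-I$ and all $M$ and $\delta$. Suppose it uses only the Nyquist curve of $K$ and, up to a positive tolerance, its frequency response on a finite band. It then applies to all of $\mathfrak B_\varepsilon$ for some $\varepsilon$. So it cannot certify a gain below $1/r$, nor stability when (5) holds. Dynamic multipliers and nonquadratic Lyapunov functions do not change this.
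3. A less conservative design must therefore use further information, such as the trigger, the dwell time, a restriction on $R$, or the full high-frequency response of $K$. Our theorems do not assert necessity for one fixed controller with one fixed trigger.

## V. Example

We show that the choice of reset map matters. With $\beta=0.9$, let

$$G(s)=\frac{2\beta(1+s)^3}{(1+s)^6-\beta^2},\qquad K(s)=\frac1{c_n}\sum_{k=0}^n\frac{(-1)^k}{2k+1}\Big(\frac{1-s}{1+s}\Big)^{2k+1},\qquad c_n=\sum_{k=0}^n\frac1{2k+1}.$$

Then $Q=-(f-1/f)/2$ with $f=(1+s)^3/\beta$. On the closed right half-plane $|f|\ge1/\beta>1$. So $G$ is stable, and there $Q$ stays a positive distance from the segment $[-j,j]$.

On the imaginary axis, $|K|\le1$ and $c_n\operatorname{Re}K$ is a partial Fourier sum of a square wave. These sums are uniformly bounded, so $\eta:=\sup_\omega|\operatorname{Re}K(j\omega)|\to0$ as $n\to\infty$. Let $K_*$ be *any* stable transfer function with $\mathcal N(K_*)=\mathcal N(K)$, minimally realized. By the maximum principle, $|K_*|\le1$ and $|\operatorname{Re}K_*|\le\eta$ on $\mathbb C_+$.

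**No resets.** For large $n$, $|Q-K_*|$ is bounded away from zero on the closed right half-plane. Every such LTI loop is therefore stable, and $(1+GK_*)^{-1}$ is bounded uniformly in $n$ and $K_*$.

**Resets to zero.** Let $w=0$, and let $p$ be the plant state at a reset. Until the next reset, $y_2$ agrees with the inverse Laplace transform of $K_*(1+GK_*)^{-1}C_p(sI-A_p)^{-1}p$. This function is bounded by $C|K_*(s)||p|/|s+1|$, where $C$ denotes constants independent of $n$ and $K_*$. Use $|K_*|^2=2(\operatorname{Re}K_*)^2-\operatorname{Re}(K_*^2)$, the Poisson formula for $K_*^2$, and $K_*(2a+1)^2\ge0$. For $a>0$ this gives

$$\int_{\mathbb R}\frac{|K_*(a+j\omega)|^2}{(a+1)^2+\omega^2}\,d\omega\le\frac{2\pi\eta^2}{a+1}.$$

Parseval's identity with $a=1/h$ yields $\int_0^hy_2^2\,dt\le C\eta^2|p|^2h/(1+h)$. Choose a norm in which $|e^{A_ph}|\le e^{-\lambda h}$ with $\lambda>0$. After time $h$, the plant state has norm at most

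$$\Big(e^{-\lambda h}+C\eta\frac h{1+h}\Big)|p|\le\Big(1-\lambda'\frac h{1+h}\Big)|p|,$$

with $\lambda'>0$ once $n$ is large. For infinitely many nonaccumulating resets, the product of these factors tends to zero. For finitely many, LTI stability applies. So for $R=0$, every free motion tends to zero, whatever $M$ and $\delta$.

**Sign resets.** We have $Q(0)\approx-0.106$ and $Q(j\sqrt3)\approx4.388$. The circle with these points as diameter lies in $\operatorname{hco}(\mathcal Q)$, and it crosses the imaginary axis near $0.68j$. Setting $(1-s)/(1+s)=jt$ with $|t|<1$ shows that $\mathcal V$ contains the open segment $(-j,j)$. Thus (5) holds for every $n$. By Theorem 1, periodic sign resets destabilize some twin of $K$, although its base loop is stable for large $n$.

## VI. Conclusions

For SISO loops with a strictly proper LTI plant and a stable, nonconstant base controller, the base linear SG test is exact over sign-reset controllers with a given Nyquist curve. Overlap of the graphs produces exponential instability, and, when the base loop is stable, their distance determines the worst-case gain. This remains true when the controller is known to any positive accuracy on any finite band. The multivariable case, and the exact criterion for resets to zero, remain open.

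## Appendix: Proof of Theorem 1

We first imitate a periodic plant trajectory approximately by modulated multipliers (Steps 1 and 2). Random signs then remove the error (Step 3). We pass to a single modulator (Step 4), and finally to a twin of $K$ and a reset sequence (Step 5).

Resets do not affect the feedthrough $D=K(\infty)$. Replacing $K$ by $K-D$ and $G$ by $G/(1+DG)$ leaves the closed loop unchanged, and translates both sets in (5) by $-D$. We thus assume $K(\infty)=0$.

By (5) and Carathéodory's theorem, there are $q_i=Q(j\omega_i)\in\mathcal Q$, $\kappa_i\in\mathcal V$ and $a_i,b_i>0$, $i=1,2,3$, with repetitions allowed, such that

$$\sum_ia_i^2=\sum_ib_i^2=1,\qquad \sum_ia_i^2\ell(q_i)=\sum_ib_i^2\ell(\kappa_i). \tag{9}$$

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. All $L^2$ spaces below are complex, with normalized measure. A *multiplier* is an operator that is diagonal in the Fourier basis, and its diagonal is its *symbol*. Bounded functions act by multiplication.

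### Step 1: Translations that imitate rotations

Let $\mathbb F=\mathbb Z/7\mathbb Z$. We use seven because $\mathbb F$ has three conjugate pairs of nontrivial characters, one for each $\kappa_i$.

**Lemma 2.** *For every $\eta>0$ there are $n$ and a map $E$ from $\mathbb F^n$ to the unit sphere of $\mathbb R^6$ with the following property. For every orthogonal $O\in\mathbb R^{6\times6}$, there is a partition of $\mathbb F^n$ into parametrized lines $\{v+kh\mid k=0,\dots,6\}$, $h\neq0$, such that the average of*

$$|E(v+kh)-O^kE(v)|^2$$

*over all lines and all $k$ is at most $\eta^2$.*

*Proof.* For large $n_0$, choose a map $e$ from $V=\mathbb F^{n_0}$ to the sphere whose empirical distribution is within quadratic Wasserstein distance $\eta/2$ of the uniform distribution. By rotation invariance, the distributions of $e$ and $O^ke$ are within distance $\eta$. By Birkhoff's theorem, an optimal coupling is a permutation. So there are permutations $\pi_k$ of $V$, with $\pi_0$ the identity, such that the mean of $|e\circ\pi_k-O^ke|^2$ is at most $\eta^2$.

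Identify $\mathbb F^n$ with $\mathbb F\times V^7$, and define, independently of $O$,

$$E(k;g_0,\dots,g_6)=e(g_k).$$

Through each point $v=(0;g)$, draw the line with direction $h=(1;h_0,\dots,h_6)$, where

$$h_0=\sum_{i\ne0}g_i,\qquad h_i=\frac{\pi_i(g_0)-g_i}{i}\quad(i\ne0).$$

Then $E(v+kh)=e(\pi_k(g_0))$, which gives the required average.

To see that the lines form a partition, fix $k\ne0$ and put $g_i'=g_i+kh_i$. It suffices to show that $g\mapsto g'$ is injective. The coordinate $g_k'=\pi_k(g_0)$ determines $g_0$. For $i\ne0,k$, the coordinate $g_i'=(1-k/i)g_i+(k/i)\pi_i(g_0)$ then determines $g_i$. Finally, $g_0'=g_0+k\sum_{i\ne0}g_i$ determines $g_k$. $\square$

### Step 2: Approximating a plant trajectory

On functions of period $2\pi/\omega_0$, let $Q_\nu$ be the multiplier with symbol $Q(j\nu+jk\omega_0)$, $k\in\mathbb Z$. We apply it only to trigonometric polynomials on whose spectrum this symbol is finite.

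**Lemma 3.** *Let $Q$ be any real rational function, and let the finite values $q_i=Q(j\omega_i)$ and $\kappa_i\in\mathbb C$ satisfy (9). For every $\eta_0>0$ there are $\omega_0>0$, a nonzero trigonometric polynomial $u$ of period $2\pi/\omega_0$, and a finite sum*

$$S=\sum_hm_h\Delta_hm_h,\qquad m_h\ge0,\qquad \sum_hm_h=1,$$

*such that $\|Su-Q_0u\|<\eta_0\|u\|$. Here the $m_h$ are functions of the same period, and the $\Delta_h$ are multipliers with symbols in $\{\kappa_i,\bar\kappa_i\mid i=1,2,3\}$.*

*Proof.* Identify $\mathbb R^6$ with $\mathbb C^3$. Define real-linear maps $L,L':\mathbb C^3\to\mathbb R^2$ by

$$LF=\sum_ia_i\big(\operatorname{Re}F_i,\operatorname{Re}(q_iF_i)\big),\qquad L'F=\sum_ib_i\big(\operatorname{Re}F_i,\operatorname{Re}(\kappa_iF_i)\big).$$

Equation (9) says that $LL^\top=L'L'^\top$. Hence $L=L'U$ for an orthogonal $U$. Let $\zeta=e^{2\pi j/7}$ and, for $\theta\in\mathbb T^3$, put

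$$\Theta=\operatorname{diag}(\zeta,\zeta^2,\zeta^3),\qquad \Gamma_\theta=\operatorname{diag}(e^{j\theta_i}),\qquad O_\theta=(U\Gamma_\theta)^{-1}\Theta\,U\Gamma_\theta.$$

Take $E$ from Lemma 2, and define signals on $\mathbb T^3\times\mathbb F^n$ by

$$(u,y)(\theta,v)=L\Gamma_\theta E(v). \tag{10}$$

Averaging over $\theta$ gives $\|u\|^2\ge\frac12\min_ia_i^2$.

For each $\theta$, choose the partition of Lemma 2 for $O_\theta$. There are finitely many partitions, and each is valid on a closed set of $\theta$, so the choice can be made measurable. On each line, define

$$(\tilde u,\tilde y)(\theta,v+kh)=L\Gamma_\theta O_\theta^kE(v)=L'\Theta^kF,\qquad F=U\Gamma_\theta E(v).$$

Then $(\tilde u,\tilde y)$ is within $\|L\|\eta$ of $(u,y)$ in $L^2$. Along the line,

$$\tilde u=\sum_ib_i\operatorname{Re}(F_i\zeta^{ik}),\qquad \tilde y=\sum_ib_i\operatorname{Re}(\kappa_iF_i\zeta^{ik}). \tag{11}$$

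Let $\tau_h$ be translation by $h$, so that $\tau_h^7=I$. Put $\Delta_h=f(\tau_h)$, where $f(1)=\kappa_1$, $f(\zeta^i)=\kappa_i$ and $f(\zeta^{-i})=\bar\kappa_i$ for $i=1,2,3$. Let $m_h$ be the indicator of the points $(\theta,v)$ whose line has direction $h$. These sets form a partition, and each is invariant under its $\tau_h$. So $S=\sum_hm_h\Delta_hm_h$ has norm at most $\max_i|\kappa_i|$, and (11) gives $S\tilde u=\tilde y$. For small $\eta$ we obtain

$$\|Su-y\|<\tfrac12\eta_0\|u\|. \tag{12}$$

It remains to turn these signals into functions of time. Regard functions on $\mathbb F^n$ as step functions on $\mathbb T^n$. Then $\tau_h$ is translation by $2\pi h/7$, so $\Delta_h$ is a multiplier on $\mathbb T^{3+n}$ with the required values. Replace $E$ and the $m_h$ by Fejér means of high order, keeping the definition (10). This preserves $m_h\ge0$ and $\sum_hm_h=1$. It also preserves (12), since the multiplication operators converge strongly.

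Only finitely many Fourier indices now occur in $u$, $y$, $m_hu$ and $m_h\Delta_hm_hu$. Choose $\boldsymbol\omega\in\mathbb Q^{3+n}$ close to $(\omega_1,\omega_2,\omega_3,0,\dots,0)$ such that $\mathbf k\mapsto\mathbf k\cdot\boldsymbol\omega$ is injective on these indices. This excludes only finitely many hyperplanes. The entries of $\boldsymbol\omega$ are integer multiples of some $\omega_0>0$.

Restrict all functions to the curve $t\mapsto\boldsymbol\omega t$. Transfer the symbols to the resulting frequencies, and set them equal to $\kappa_1$ elsewhere. By injectivity, both sides of (12) are unchanged. By (10), each Fourier coefficient of $y$ is $q_i$ or $\bar q_i$ times that of $u$, at a frequency close to $\omega_i$ or $-\omega_i$, respectively. Continuity of $Q$ gives $\|y-Q_0u\|<\frac12\eta_0\|u\|$ when $\boldsymbol\omega$ is close enough. $\square$

### Step 3: Removing the error

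An approximate trajectory shows only that the gain is large. The next lemma lets us make it exact.

**Lemma 4.** *For periodic $u,\psi\in L^2$,*

$$\sup_{\sigma,\Delta}\operatorname{Re}\langle\psi,\sigma\Delta\sigma u\rangle\ge\tfrac1{30}\|\psi\|\|u\|,$$

*where $\sigma$ ranges over $\pm1$-valued functions and $\Delta$ over multipliers of norm at most one.*

*Proof.* By density, we may assume that $u$ and $\psi$ are nonzero and constant on each of $n$ equal arcs. By refinement, $n$ can be arbitrarily large. Choose independent uniform signs on these arcs. Let $X_k,Y_k$, $k\in\mathbb Z/n\mathbb Z$, be the normalized discrete Fourier coefficients of $\sigma\psi$ and $\sigma u$. Taking for $\Delta$ a unimodular function of the translation by one arc, we can attain the value $\sum_k|X_kY_k|$.

Put $s=\|\psi\|\|u\|/n$, so that $\mathbb E|X_k|^2\,\mathbb E|Y_k|^2=s^2$. Expanding the fourth moment gives, for large $n$,

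$$\mathbb E|X_kY_k|^2=s^2+|\mathbb EX_kY_k|^2+|\mathbb EX_k\bar Y_k|^2-2n^{-3}\|\psi u\|^2\ge s^2/2.$$

Khintchine's inequality $\mathbb E|X_k|^8\le105(\mathbb E|X_k|^2)^4$ and Cauchy–Schwarz give $\mathbb E|X_kY_k|^4\le105s^4$. By Hölder's inequality,

$$\mathbb E|X_kY_k|\ge\frac{(s^2/2)^{3/2}}{(105s^4)^{1/2}}\ge\frac s{30}.$$

Summing over $k$ proves the claim. $\square$

Let $\kappa_0=K(1)$, which is real. Choose $\rho>0$ such that the closed disk $|z-\kappa_0|\le\rho$ lies in $\mathcal V$. Choose $\gamma\in(0,1)$ so small that $\kappa_i'=(\kappa_i-\gamma\kappa_0)/(1-\gamma)\in\mathcal V$ for $i=1,2,3$. Let $\mathcal C\subset\mathcal V$ be the compact set formed by this disk, the $\kappa_i'$ and their conjugates.

Relation (9) is preserved by real affine maps of $\mathbb C$. We may thus apply Lemma 3 to $Q'=(Q-\gamma\kappa_0)/(1-\gamma)$ and the $\kappa_i'$, with $\eta_0=\gamma\rho/30$. This gives $\omega_0$, $u$ and an operator $S_1$. Since $u$ has finite spectrum, we can choose $\nu_0>0$ so small that

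$$\|S_1u-Q'_{\nu_0}u\|<\tfrac1{30}\gamma\rho\|u\|. \tag{13}$$

Put $\nu_k=\nu_0+k\omega_0$. We also arrange that $2\nu_0/\omega_0\notin\mathbb Z$ and that no $j\nu_k$ is a pole or zero of $G$. The period is fixed from now on.

Let $\mathcal S$ be the convex hull of all finite sums $\sum_hm_h\Delta_hm_h$ with real $m_h$, $\sum_h|m_h|\le1$, and symbols in $\mathcal C$. These operators have norm at most $\max_{z\in\mathcal C}|z|$. For $\sigma,\Delta$ as in Lemma 4, $\mathcal S$ contains

$$(1-\gamma)S_1+\gamma\,\sigma(\kappa_0+\rho\Delta)\sigma.$$

Since $Q_{\nu_0}u=(1-\gamma)Q'_{\nu_0}u+\gamma\kappa_0u$, Lemma 4 and (13) give

$$\sup_{S\in\mathcal S}\operatorname{Re}\langle\psi,Su\rangle\ge\operatorname{Re}\langle\psi,Q_{\nu_0}u\rangle\quad\text{for every }\psi\in L^2.$$

By the Hahn–Banach theorem, $Q_{\nu_0}u$ lies in the closure of the convex set $\mathcal Su$. Bounded sets of operators are relatively compact and metrizable in the weak operator topology. So some weak limit $S_\infty$ of elements of $\mathcal S$ satisfies $S_\infty u=Q_{\nu_0}u$.

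Let $\mathbf G$ and $\mathbf K$ be the multipliers with symbols $G(j\nu_k)$ and $K(j\nu_k)$. Both are compact, by strict properness. We have proved

$$(I+\mathbf GS_\infty)u=0,\qquad u\ne0. \tag{14}$$

### Step 4: A single modulator

**Lemma 5.** *There are real trigonometric polynomials $m_N$ with $|m_N|\le1$, finite sets $J_N\subset\mathbb Z$, and multipliers $\Delta_N$ with symbol in $\mathcal C$ on $J_N$ and zero elsewhere, such that*

$$m_N\Delta_Nm_N\to S_\infty\quad\text{and}\quad m_N\to0$$

*in the weak operator topology, and $\min_{k\in J_N}|k|\to\infty$.*

*Proof.* By a diagonal argument, it suffices to treat one $S\in\mathcal S$ and finitely many trigonometric test functions $\chi,\psi$. We must approximate $\langle\psi,S\chi\rangle$ by $\langle\psi,m\Delta m\chi\rangle$, with all Fourier indices of $m$ and all elements of $J$ arbitrarily large in modulus.

Write $S=\sum_i\gamma_i\sum_hm_{ih}\Delta_{ih}m_{ih}$, with convex weights $\gamma_i$. Introduce new angular variables $\varphi_0$ and $\varphi_{ih}$, and disjoint arcs $I_i\subset\mathbb T$ of measure $\gamma_i$. Put

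$$m(t,\varphi)=\sum_{i,h}m_{ih}(t)\,\mathbf 1_{I_i}(\varphi_0)\,\operatorname{sgn}\cos\varphi_{ih}.$$

Then $|m|\le1$. Let $Z_{ih}$ be the set of Fourier indices whose $\varphi_{ih}$-component is nonzero and whose $\varphi_{i'h'}$-components vanish for $(i',h')\neq(i,h)$. These sets are disjoint. Let $\Delta$ act on $Z_{ih}$ as $\Delta_{ih}$ in the variable $t$, and let it vanish on the other indices. The $(i,h)$ term of $m\chi$ has its spectrum in $Z_{ih}$, and likewise for $m\psi$. Hence

$$\langle\psi,m\Delta m\chi\rangle=\sum_{i,h}\gamma_i\langle m_{ih}\psi,\Delta_{ih}m_{ih}\chi\rangle=\langle\psi,S\chi\rangle.$$

Replace $m$ by a Fejér mean, and restrict $\Delta$ to a large finite subset of $\bigcup Z_{ih}$. This changes the left side by arbitrarily little. Now substitute $N\omega_0t,N^2\omega_0t,\dots$ for the new variables. For large $N$, the induced map on the finitely many indices involved is injective, so the inner products are preserved. Every index of $m$ or of $\Delta$ has a nonzero $\varphi$-component, so its image tends to infinity in modulus. $\square$

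Let $\Pi_N$ be the projection onto the Fourier indices outside $J_N$. Write $\mathbf G=\mathbf H^2$, with $\mathbf H$ a compact multiplier. Multiplication on both sides by compact operators turns bounded weak convergence into norm convergence. Therefore $\|\mathbf Hm_N\mathbf K\|\to0$ and, in norm,

$$\mathbf A_N:=\mathbf Hm_N\Delta_Nm_N\mathbf H\to\mathbf HS_\infty\mathbf H,\qquad \mathbf B_N:=\mathbf Hm_N\mathbf K\Pi_Nm_N\mathbf H\to0.$$

Recall that $I+XY$ is invertible if and only if $I+YX$ is. By (14), the compact operator $\mathbf HS_\infty\mathbf H$ has the eigenvalue $-1$. This eigenvalue is isolated, so $(I+\mathbf B_N)^{-1}\mathbf A_N$ has an eigenvalue $-1/\lambda_N$ with $\lambda_N\to1$. Thus $I+\mathbf B_N+\lambda_N\mathbf A_N$ is singular. For large $N$, also $\lambda_N\mathcal C\subset\mathcal V$.

Put $\Omega=2\|K\|_\infty/\varepsilon$. Fix a large $N$, and set $m=m_N$, $J=J_N$ and $\Lambda=\lambda_N\Delta_N+\mathbf K\Pi_N$. We have obtained:

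- **(a)** $\Lambda_k\in\mathcal V$ and $|\nu_k|>\Omega+1$ for $k\in J$, while $\Lambda_k=K(j\nu_k)$ for $k\notin J$;
- **(b)** $I+\mathbf Gm\Lambda m$ is singular;
- **(c)** $I+\mathbf Gm\mathbf Km$ is invertible.

### Step 5: The twin and the reset sequence

We use the classical substitution of a reactance function [18] for the frequency variable. The function $\Phi(s)=K(1/s)$ is stable, hence uniformly continuous on the closed right half-plane, and $\Phi(\mathbb C_+)=\mathcal V$. For $k\in J$, choose $s_k\in\mathbb C_+$ with $\Phi(s_k)=\Lambda_k$. Since $s_k-1/(j\nu_k)$ has positive real part, there are $c_k>0$ and $d_k\in\mathbb R$ with

$$\frac1{j\nu_k}+\frac{c_k}{1-jd_k}=s_k.$$

For $\mu>0$, define

$$Y_\mu(s)=\frac1s+\sum_{k\in J}\Big(\frac{\mu c_k}{s-j(\nu_k+\mu d_k)}+\frac{\mu c_k}{s+j(\nu_k+\mu d_k)}\Big),\qquad K_\mu=\Phi\circ Y_\mu.$$

**$K_\mu$ is a twin.** The real rational function $Y_\mu$ maps the open right half-plane, the open left half-plane and the extended imaginary axis each into itself. It is onto the Riemann sphere, so it maps the extended axis onto itself. Hence $K_\mu$ is stable and strictly proper, with $\mathcal N(K_\mu)=\mathcal N(K)$. By (a), $K_\mu(j\omega)\to K(j\omega)$ uniformly for $|\omega|\le\Omega$ as $\mu\downarrow0$. For $|\omega|\ge\Omega$, the difference is at most $2\|K\|_\infty\le\varepsilon|\omega|$. So $K_\mu$ is an $\varepsilon$-twin for small $\mu$.

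**An unstable Floquet exponent.** For $\xi\in\mathbb C_+$, let $\Lambda(\xi)$ be the multiplier with symbol

$$\Phi\Big(\frac1{j\nu_k}+\frac{c_k}{\xi-jd_k}\Big)\ \text{ for }k\in J,\qquad K(j\nu_k)\ \text{ for }k\notin J.$$

The family $\mathbf F(\xi)=I+\mathbf Gm\Lambda(\xi)m$ is holomorphic, and $\mathbf F-I$ is compact. It is singular at $\xi=1$ by (b), and invertible for large $\xi$ by (c). By the analytic Fredholm theorem, it is invertible on the boundary of some closed disk $\mathcal B\subset\mathbb C_+$ centered at $1$.

Let $\mathbf F_\mu(\xi)=I+\mathbf G_\mu(\xi)m\mathbf K_\mu(\xi)m$, where the two multipliers have symbols $G(j\nu_k+\mu\xi)$ and $K_\mu(j\nu_k+\mu\xi)$. The numbers $|\nu_k|$, $|\nu_k+\nu_l|$, and $|\nu_k-\nu_l|$ for $k\ne l$ are bounded away from zero. Therefore, uniformly in $k\in\mathbb Z$ and $\xi\in\mathcal B$,

$$Y_\mu(j\nu_k+\mu\xi)=\frac1{j\nu_k}+\frac{c_k}{\xi-jd_k}+O(\mu),$$

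with the middle term omitted for $k\notin J$. Also $G(j\nu_k+\mu\xi)\to G(j\nu_k)$ uniformly. So $\mathbf F_\mu$ is holomorphic near $\mathcal B$ for small $\mu$, and $\mathbf F_\mu\to\mathbf F$ in norm, uniformly on $\mathcal B$.

Suppose $\mathbf F_\mu$ were invertible throughout $\mathcal B$ along a sequence $\mu\downarrow0$. The maximum principle would bound $\|\mathbf F_\mu(1)^{-1}\|$ uniformly, and $\mathbf F(1)$ would be invertible. This contradicts (b). We can thus fix a small $\mu$, a point $\xi\in\mathcal B$ and a periodic $\hat u\ne0$ with $\mathbf F_\mu(\xi)\hat u=0$. Put $s_*=j\nu_0+\mu\xi$, which has positive real part.

Let $(A,B,C)$ be a minimal realization of $K_\mu$. Define periodic functions by their Fourier coefficients:

$$\hat x_k=\big((s_*+jk\omega_0)I-A\big)^{-1}B\,(m\hat u)_k,\qquad \hat p_k=-\big((s_*+jk\omega_0)I-A_p\big)^{-1}B_p\,(mC\hat x)_k.$$

They are absolutely continuous, and $\mathbf F_\mu(\xi)\hat u=0$ says that $C_p\hat p=\hat u$. Hence $e^{s_*t}(\hat p,\hat x)$ is a nonzero solution of

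$$\dot p=A_pp-m(t)B_pCx,\qquad \dot x=Ax+m(t)BC_pp. \tag{15}$$

The monodromy matrix of (15) therefore has spectral radius greater than one.

**The resets.** Since $|m|\le1$, pulse-width modulation gives periodic $\pm1$-valued step functions that converge weak-$*$ to $m$. System (15) is affine in $m$, so the corresponding monodromy matrices converge. This is the standard chattering argument of relaxed control. Fix one such step function $\sigma$ whose monodromy matrix has spectral radius greater than one.

Take the positive jump times of $\sigma$ as reset instants. Take $\delta$ smaller than the first of them and than all gaps between them. As in (4), the substitution $x\mapsto\sigma x$ turns (15), with $\sigma$ in place of $m$, into the free loop with a system $\mathcal R\in\mathfrak B_\varepsilon$. This proves i).

For ii), note that a growing Floquet solution has nonzero plant output. Otherwise its controller state would decay and hence vanish, and observability would force $p=0$. So its real or imaginary part is a real solution with plant state $p^\circ$, plant input $u_1^\circ$ and plant output $y_1^\circ\notin\mathcal L_2$.

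Choose $u_1$ on $[0,1]$ to steer the plant from $0$ to $p^\circ(1)$, and put $u_1=u_1^\circ$ afterwards. Then $y_1=y_1^\circ$ for $t\ge1$. Let $y_2$ be the zero-state response of $\mathcal R$ to $y_1$ under the same resets. Since $A$ is Hurwitz, $y_2+u_1^\circ$ decays exponentially for $t\ge1$. Thus $w=u_1+y_2$ lies in $\mathcal L_2$, while $y_1\notin\mathcal L_2$. $\blacksquare$
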